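# ON THE NUMBER OF BUDGET INTERVALS IN AN ALLOCATION PROBLEM OF APPLIED DECISION THEORY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ericson [9] showed that the vector $n\ge0$ minimizing $\pi(\operatorname{diag}(n)+M)^{-1}\pi^t$ under a budget $cn^t\le C$, with $M$ positive definite, is piecewise linear in $C$, and he gave an algorithm which finds the pieces in turn. This paper considers the worst-case number $r(k)$ of pieces for $k$ variables when the graph of $M$ is confined to a minor-closed class containing arbitrarily large graphs. The order of $\log r(k)$ is determined for every such class. It is either $k$ or $(\log k)^{b+1}$ for an integer $b\ge0$, explicit families of graphs decide which, and every $b$ occurs. Forests give $r(k)=k^{\Theta(\log k)}$. The same orders hold for the worst-case number of steps of an exact form of the algorithm which needs no non-degeneracy assumption.

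## 1. INTRODUCTION AND APPLICATIONS

The data are a symmetric positive definite matrix $M$ of order $k$ and row vectors $\pi\ne0$ and $c>0$. With $N=\operatorname{diag}(n)$, we seek for each $C>0$ the vector $n^0(C)$ which minimizes

$$v(n)=\pi(N+M)^{-1}\pi^t \tag{1}$$

over

$$n\ge0,\qquad cn^t\le C. \tag{2}$$

In stratified sampling [8], $M$ is the prior precision matrix of the stratum means, the $n_i$ are scaled sample sizes, and (1) is a posterior variance. Theorems 1–3 of [9] divide the half-line $C>0$ into intervals, give a linear formula for $n^0$ on each, and show how to pass from one interval to the next. They do not estimate the number of intervals.

The problem is equivalent to following a Lasso path [16], [17]. The theorem of Mairal and Yu [12] therefore gives $(3^k-1)/2$ intervals in the worst case when $M$ is unrestricted. Bento, Furmaniak and Ray [2] obtained order $k^2$ for the weighted fused Lasso, which corresponds to tridiagonal matrices. Li and Singer [11] obtained polynomial bounds after a random perturbation of the matrix. Del Pia and Khajavirad [7] studied the effect of treewidth on solving a single box-constrained quadratic program.

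The zeros of $M$ express conditional independence in the prior, and we ask how they govern the number of intervals. Say that $M$ is *supported on* a graph $G$ if $M_{ij}=0$ for all distinct non-adjacent $i,j$. Let $r(G)$ be the greatest number of maximal intervals on which $n^0$ is affine, over all such $M$ and all $\pi,c$. For a class $\mathcal G$, let $r_{\mathcal G}(k)$ be the maximum of $r(G)$ over its members with at most $k$ vertices. A class is *minor-closed* if it is closed under deleting vertices or edges and contracting edges.

The answer depends on the following graphs.

- The chain $\Delta_m$ consists of the triangles $z_{i-1}g_iz_i$, $i=1,\dots,m$.
- $H_0(m)$ consists of $m$ isolated vertices, called its *top* vertices.
- $F_b(m)$ is $H_b(m)$ together with a *root* joined to every top vertex.
- $H_{b+1}(m)$ consists of $m$ disjoint copies of $F_b(m)$ whose roots are joined in a path. These roots are its top vertices.

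Thus $F_0(m)$ is a star and $H_1(m)$ is a caterpillar.

Let $\mathcal G$ be minor-closed and contain arbitrarily large graphs. Theorem 4 shows that $\log r_{\mathcal G}(k)$ has order $k$ if $\mathcal G$ contains every $\Delta_m$. Otherwise it has order $(\log k)^{b+1}$, where $b$ is the largest integer such that $\mathcal G$ contains every $H_b(m)$. In particular, a prior which is Markov on a tree produces at most $k^{O(\log k)}$ intervals, and some such priors produce $k^{\Omega(\log k)}$. A second-order Markov chain can produce exponentially many.

Growth of the form $k^{\Theta(\log k)}$ is known for parametric shortest paths, by work of Gusfield [10] and Carstensen [4]. Several devices below are also borrowed. Counting sign patterns round by round follows Mulmuley [13]. Bridge-depth is due to Bougeret, Jansen and Sau [3], and the argument with strings of beads adapts theirs and that of Dekker and Jansen [6]. The cancellation in Lemma 8 is in the manner of Ben-Or and Cleve [1]. The symbolic perturbation of Section 5 is that of Charnes [5].

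## 2. PRELIMINARIES

Let $K$ be the vertex set of $G$, and put $w_i=c_i^{1/2}$. For a row vector $q$, let $u(q)$ minimize

$$\tfrac12uMu^t-qu^t\quad\text{subject to}\quad |u_i|\le w_i, \tag{3}$$

and put $x(q)=q-u(q)M$. Both are Lipschitz functions of $q$. The *face* of $q$ is the vector $\sigma$ with $\sigma_i=\pm1$ if $u_i=\pm w_i$, and $\sigma_i=0$ otherwise.

Given $\sigma$, let $S$ be its support, $W=K\setminus S$, and $\psi=(\sigma_iw_i)_{i\in S}$. Put $B=M_{WW}^{-1}M_{WS}$ and $R=M_{SS}-M_{SW}B$. The equations $u_S=\psi$, $x_W=0$ give

$$u_W=(q_W-\psi M_{SW})M_{WW}^{-1},\qquad x_S=q_S-q_WB-\psi R. \tag{4}$$

The face of $q$ is $\sigma$ exactly when these expressions satisfy

$$w_i\pm u_i>0\quad(i\in W),\qquad \sigma_ix_i\ge0\quad(i\in S). \tag{5}$$

The left sides in (5), at most $2|K|$ affine functions of $q$, are the *tests* of $\sigma$. Each face thus occurs on a convex set. The first lemma restates Theorem 1 of [9] in these terms.

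**LEMMA 1:** Let $s_0$ be the positive value of $s$ at which $s\pi M^{-1}$ reaches the boundary of the box. Then $C(s)=\sum w_i|x_i(s\pi)|$ is an increasing bijection from $(s_0,\infty)$ to $(0,\infty)$. The unique solution for the budget $C(s)$ is $n_i^0=|x_i(s\pi)|/w_i$. While $s\pi$ has face $\sigma\ne0$,

$$C=s\gamma-\psi R\psi^t,\qquad \gamma=(\pi_S-\pi_WB)\psi^t>0. \tag{6}$$

Moreover, $u(s\pi)$ is affine in $s$ on $[0,s_0]$ and on every interval over which $n^0$ is affine in $C$.

**PROOF:** By [9, Lemma 2], $n\ge0$ is optimal exactly when $cn^t=C$ and, for some $\lambda>0$, the vector $\tau=\pi(N+M)^{-1}$ satisfies $\tau_i^2\le\lambda c_i$, with equality where $n_i>0$. Put $s=\lambda^{-1/2}$ and $u=s\tau$, so that $s\pi-uM=uN$. The conditions on $\tau$ then say precisely that $u=u(s\pi)$ and $n_i=|x_i|/w_i$.

On a nonzero face $C=x_S\psi^t$, which is the formula in (6). Since $C\ge0$ and $R$ is positive definite, $\gamma>0$. The face is nonzero for all $s\ge s_0$, there are finitely many faces, and $C(s_0)=0$. This gives the bijection.

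Inside an interval on which $n^0$ is affine, its support is constant. On the support $u_i=\pm w_i$ is constant by continuity, and off it $x_i=0$. These equations make $u$ affine in $s$. On $[0,s_0]$ we have $u=s\pi M^{-1}$. ∎

Two counts will be used, each maximized over all $M$ supported on $G$ and all $w>0$.

- $P_d(G)$ is the greatest number of faces occurring in an affine family $q(y)$, $y\in\mathbb R^d$.
- $Q(G,A)$, for $A\subseteq K$, is the greatest number occurring when $q_A$ varies freely and the other coordinates of $q$ are fixed.

Neither increases on passing to a subgraph (containing $A$). By Lemma 1,

$$r(G)\le P_1(G)\le3^{|K|}. \tag{7}$$

For $U\subseteq K$, let $G[U]$ be the induced subgraph and $\partial U$ the set of vertices outside $U$ with a neighbor in $U$. Then $u_U$ solves (3) for the matrix $M_{UU}$ and the linear term

$$q_U-u_{\partial U}M_{\partial U,U}. \tag{8}$$

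We use three standard facts.

1. Any $p$ affine functions on $\mathbb R^d$ have at most $(2p+1)^d$ sign vectors.
2. If a set of binary vectors of length $p$ has no $e$ coordinates on which all $2^e$ patterns occur, it has at most $(p+1)^e$ members (Sauer [18]).
3. In a tree decomposition of $G$, any pairwise intersecting connected vertex sets are all met by one bag. Also, for each $X\subseteq K$, the removal of some bag leaves no component containing more than half of $X$ [14], [15].

A *tree of bridges* is a subtree, possibly a single vertex, whose edges are all bridges of $G$. The *bridge-depth* $\operatorname{bd}(G)$ is zero for the empty graph and is the maximum over components for a disconnected graph. For connected $G$ it is $1+\min_T\operatorname{bd}(G-V(T))$, where $T$ runs over trees of bridges. It does not increase under taking minors, and $G$ has a tree decomposition with bags of size at most $\operatorname{bd}(G)+1$ [3, Proposition 3.2].

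By [3, Section 4], $\operatorname{bd}(G)$ is bounded in terms of the greatest length of a sequence of disjoint connected sets with at least two edges between consecutive sets. Such a sequence of length $2m$ yields a $\Delta_m$ minor. Indeed, in each of its $m$ successive pairs, one set contains two distinct ends of the joining edges. Splitting that set into two connected parts which separate these ends gives a triangle, and one then contracts an edge between successive triangles. Hence *a minor-closed class omitting some $\Delta_m$ has bounded bridge-depth*.

## 3. BASIC RESULTS

In this section $k\ge2$ bounds the number of vertices, and logarithms have base 2. For fixed $M$, $w$ and a fixed affine family $q(y)$, $y\in\mathbb R^d$, let $f(U)$ be the number of distinct restrictions to $U$ of the faces which occur.

**LEMMA 2:**

a) $f(U)\le P_{d+|\partial U|}(G[U])$.

b) Let $Z\subseteq U$, and let $\bar f\ge1$ bound $f(U')$ for all components $U'$ of $G[U]-Z$. Then

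$$f(U)\le3^{|Z|}(4k\bar f+1)^{d+|Z|+|\partial U|}. \tag{9}$$

c) If $G$ is a path, $P_d(G)\le(32k^3+1)^d$.

**PROOF:** For a), regard $u_{\partial U}$ in (8) as additional parameters.

For b), the linear term on each $U'$ is affine in $(y,u_Z,u_{\partial U})$. The faces occurring on the components have at most $2k\bar f$ tests altogether. The signs of these tests determine the face on $U\setminus Z$, and there are at most $3^{|Z|}$ choices on $Z$.

For c), the tests at a vertex $i$ depend only on $i$, on $\sigma_i$, and on the nearest member of $S$, if any, on each side of $i$ together with its sign. Thus all faces together have at most $4k(2k)^2$ distinct tests. ∎

A *string* is a sequence of disjoint connected vertex sets, consecutive ones being joined by an edge.

**LEMMA 3:** Let $G$ have a tree decomposition with bags of size at most $h$. Let certain connected subsets of $U$ be called *beads*, in such a way that a connected subset of $U$ containing a bead is itself a bead. Suppose no string of beads has more than $l$ members. Then

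$$\log f(U)=O(\log(kf^*)),$$

where $f^*\ge1$ bounds $f(U')$ for all connected non-beads $U'\subseteq U$ with $|\partial U'|\le|\partial U|+hl$. The constant depends only on $d,h,l,|\partial U|$.

**PROOF:** We use induction on $l$. By (9) with $Z=\emptyset$, we may take $U$ connected. If $l=0$, then $U$ is a non-bead and the claim is immediate.

If $l\ge1$, any two strings of $l$ beads intersect. Otherwise, join them by a shortest path in $G[U]$ and absorb its interior into the bead at one end. From each string keep the longer portion ending at the junction, which has at least $(l+1)/2$ beads. The result is a string of more than $l$ beads.

Hence some $Z\subseteq U$ with $|Z|\le h$ meets every string of $l$ beads. Apply the induction hypothesis to the components of $G[U]-Z$, and then use (9). ∎

Next let $T$ be a tree of bridges in a connected graph $G$. Removing its edges leaves one component $D_z$ for each vertex $z$ of $T$.

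**LEMMA 4:** Let $|A|\le d$, where $d\ge1$, and put $Q^*=\max_zQ\big(G[D_z],(A\cap D_z)\cup\{z\}\big)$. Then

$$Q(G,A)\le(Q^*)^d(kQ^*+1)^{2d}. \tag{10}$$

**PROOF:** Let only $q_A$ vary. By (8), at most $Q^*$ faces occur on each $D_z$. Call $z$ *marked* if $D_z$ meets $A$. The marked vertices account for the factor $(Q^*)^d$.

For unmarked $z$, the face on $D_z$ is a function of $u_z$, and each of its values is taken on an interval. It is therefore determined by at most $Q^*$ questions of the form "$u_z>a$?" or "$u_z\ge a$?". This makes at most $kQ^*$ questions in all. By Sauer's bound it suffices to show that no $2d$ of them admit every pattern of answers.

After reversing the signs of suitable coordinates, we may assume $M_{ij}\le0$ on the edges of $T$. Take two solutions $(u,x)$ and $(u',x')$, and put $\delta=u-u'$. A *sign component* is a maximal subtree of $T$ on which $\delta$ is everywhere positive or everywhere negative.

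Each sign component $X$ contains a marked vertex. If it did not, the two linear terms would agree on $U=\bigcup_{z\in X}D_z$, and so

$$\delta_UM_{UU}\delta_U^t+\sum_{i\in U}(x_i-x_i')\delta_i+\sum_{i\in U,\ j\notin U}M_{ij}\delta_i\delta_j=0.$$

The first term is positive. The second is non-negative, since $u_i>u_i'$ implies $x_i\ge0\ge x_i'$, and symmetrically. The third is non-negative, since it involves only edges of $T$ leaving $X$, on which $\delta_i\delta_j\le0$. This is a contradiction.

There are thus at most $d$ sign components, and deleting at most $d-1$ edges of $T$ separates them. A depth-first tour crosses each edge twice. In depth-first order, therefore, the nonzero values of $\delta$ change sign at most $2d-2$ times.

Arrange any $2d$ questions in the depth-first order of their vertices. If both alternating patterns of answers occurred, the difference of the two solutions would change sign $2d-1$ times. This proves (10). ∎

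The next lemma passes from variation at a few vertices to variation everywhere.

**LEMMA 5:** Let $G$ have a tree decomposition with bags of size at most $h$, and put $\bar Q=\max_{|A|\le4h}Q(G,A)$. Then

$$\log P_d(G)=O\big(\log k\cdot\log(k\bar Q)\big),$$

with a constant depending only on $d,h$.

**PROOF:** We construct generations of *cells* $U$ with $|\partial U|\le4h$, starting from $K$. Given $U$, choose bags $Z_1,Z_2$ which halve $U$ and $\partial U$ respectively, in the sense of fact 3. Put $Z=U\cap(Z_1\cup Z_2)$. The children of $U$ are the components $U'$ of $G[U]-Z$.

Each child has $|U'|\le|U|/2$. A vertex of $\partial U'$ outside $Z_1\cup Z_2$ lies in $\partial U$ and in the component of $G-Z_2$ containing $U'$. Hence $|\partial U'|\le2h+2h$. There are at most $1+\log k$ generations, each with at most $k$ cells.

Fix a family $q(y)$. Let the *list* $\mathcal L(U,y)$ consist of the faces of the problem on $U$ with linear term $q_U(y)-\xi M_{\partial U,U}$, as $\xi$ ranges over $\mathbb R^{\partial U}$. Every list has at most $\bar Q$ members. To see this, select one $\xi$ for each member and enlarge the box on $\partial U$ to contain all those selected. In the problem on $U\cup\partial U$, each selected $\xi$ equals $u_{\partial U}$ when $q_{\partial U}$ is chosen to make $x_{\partial U}=0$.

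Suppose all lists of generation $i+1$ are constant on a set $Y\subseteq\mathbb R^d$, and let $U$ belong to generation $i$. For $y\in Y$, each member of $\mathcal L(U,y)$ restricts on each child to a member of that child's list. The argument for (9), with variables $(y,u_Z,\xi)$, shows that $\bigcup_{y\in Y}\mathcal L(U,y)$ has at most

$$\Lambda=3^{2h}(4k\bar Q+1)^{d+6h}$$

members.

For each such member $\sigma$, the condition $\sigma\in\mathcal L(U,y)$ asks whether at most $2k$ strict or weak linear inequalities can be solved for $\xi$. Fourier–Motzkin elimination of at most $4h$ variables turns it into $k^{O(1)}$ linear inequalities in $y$. Thus $k^{O(1)}\Lambda$ affine functions divide $Y$ into $(k\bar Q)^{O(1)}$ parts, on each of which all lists of generation $i$ are constant.

Start with $Y=\mathbb R^d$ below the last generation and repeat this division up to $K$. The only member of $\mathcal L(K,y)$ is the face of $q(y)$, and the bound follows. ∎

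Recall that a *model* of a minor represents its vertices by disjoint connected *branch sets*, which are adjacent whenever the vertices are.

**LEMMA 6:** Let $X_1,\dots,X_m$ be a string in which each $G[X_i]$ has an $F_b(8m)$ minor, and let $a_i\in X_i$. Then the union of the string contains a model of $H_{b+1}(m)$ whose $i$-th top branch set contains $a_i$.

**PROOF:** Consider a model of $F_b(2l)$ in a connected graph, enlarged to cover all vertices. Apart from the root it consists of $2l$ connected portions, one for each top vertex, and each is adjacent to the root. A prescribed vertex can be brought into the root branch set by merging its portion with the root. At least $l$ consecutive portions remain, so a model of $F_b(l)$ survives.

Do this three times in $X_i$: for $a_i$, and for the ends of chosen edges to $X_{i-1}$ and $X_{i+1}$. The roots of the resulting models of $F_b(m)$ are joined in a path. ∎

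**THEOREM 1:** Let $\mathcal G$ be minor-closed and omit some chain $\Delta_l$. Fix $b\ge0$ and $m,d\ge1$. For graphs $G\in\mathcal G$ with at most $k$ vertices and no $H_{b+1}(m)$ minor,

$$\log P_d(G)=O\big((\log k)^{b+1}\big). \tag{11}$$

The constant depends only on $\mathcal G,b,m,d$.

**PROOF:** Bridge-depth, and hence bag size, is bounded on $\mathcal G$. Take as beads the connected sets having an $F_b(8m)$ minor. By Lemma 6, no string has $m$ beads. By Lemmas 3 and 2a), it therefore suffices to prove (11), for all $m$ and $d$, for graphs in $\mathcal G$ with no $F_b(m)$ minor. We do so by induction on $b$.

*The case $b=0$.* By Lemma 2 we may take $G$ connected. All degrees are less than $m$. If $m$ vertices of degree at least 3 were at mutual distance at least 3, their stars would extend to a spanning tree with more than $m$ leaves, giving an $F_0(m)$ minor. A ball of radius 2 has at most $m^2$ vertices, so at most $m^3$ vertices have degree at least 3. Deleting these, or one vertex if $G$ is a cycle, leaves paths. Lemma 2 now gives (11).

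*The case $b\ge1$.* By Lemma 5 it suffices to show that, for every fixed bound on $|A|$,

$$\log Q(G,A)=O\big((\log k)^b\big) \tag{12}$$

for graphs $G\in\mathcal G$ with no $F_b(m)$ minor. Let $\mathrm I_\beta$ denote this assertion restricted to $\operatorname{bd}(G-A)\le\beta$, and $\mathrm{II}_\beta$ the assertion restricted to $\operatorname{bd}(G)\le\beta$. Assertion $\mathrm I_0$ holds because then $Q\le3^{|A|}$. We prove $\mathrm I_{\beta-1}\Rightarrow\mathrm{II}_\beta\Rightarrow\mathrm I_\beta$, which suffices because bridge-depth is bounded. We may assume $A\ne\emptyset$.

Assume $\mathrm I_{\beta-1}$ and let $\operatorname{bd}(G)\le\beta$. The face varies on at most $|A|$ components, so we may take $G$ connected. Choose a tree of bridges $T$ with $\operatorname{bd}(G-V(T))\le\beta-1$. Then $\mathrm I_{\beta-1}$ bounds $Q^*$, and (10) gives $\mathrm{II}_\beta$.

Assume $\mathrm{II}_\beta$, let $\operatorname{bd}(G-A)\le\beta$, and let only $q_A$ vary. In $U=K\setminus A$, take as beads the connected sets which have both an $F_{b-1}(8m)$ minor and a neighbor in $A$.

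No string has $m|A|$ beads. Otherwise $m$ of them would be adjacent to a single $a\in A$, and absorbing the intervening beads would turn these into a string. Lemma 6 would then give a model of $H_b(m)$ with every top branch set adjacent to $a$, and hence an $F_b(m)$ minor.

By Lemma 3 it remains to bound $f(U')$ for connected non-beads $U'\subseteq U$ with $|\partial U'|$ bounded. There are two cases.

- If $G[U']$ has no $F_{b-1}(8m)$ minor, Lemma 2a) and the induction on $b$ apply.
- If $U'$ has no neighbor in $A$, then $U'\cup\partial U'\subseteq U$. By (8), $f(U')\le Q(G[U'\cup\partial U'],\partial U')$, and $\mathrm{II}_\beta$ applies.

In both cases $\log f(U')=O((\log k)^b)$. Since $f(K)\le3^{|A|}f(U)$, assertion $\mathrm I_\beta$ follows. ∎

## 4. PRIORS WITH MANY INTERVALS

**DEFINITION:** A *program* on $G$ is a box $|u_i|\le w_i$ together with a quadratic form

$$\Phi(u,s)=\tfrac12uMu^t-s\pi u^t+\kappa s^2,$$

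where $M$ is positive definite and supported on $G$. It has $p$ *alternations* if, for some linear form $\ell$, the function $\ell(u(s\pi))$ takes nonzero values of alternating sign at $p+1$ successive points of $(0,1]$. On $H_b(m)$, it is *admissible* if $\pi$ and $\ell$ involve only top vertices.

The function $\ell(u(s\pi))$ vanishes at $s=0$, so $p$ alternations require at least $p+1$ affine pieces. Lemma 1 then gives $r(G)\ge p$.

**LEMMA 7:** Divide the variables into groups $u^1,\dots,u^m$, each with its own box. Let $\Phi_i$ be a quadratic form in $(u^1,\dots,u^i,s)$ which is positive definite in $u^i$. Let $\bar u(s)$ result from minimizing $\Phi_1$ over $u^1$, then $\Phi_2$ over $u^2$, and so on. Given finitely many values of $s$, there are positive weights $\eta_i$ such that $\sum\eta_i\Phi_i$ is positive definite in $u$ and its minimizer is arbitrarily close to $\bar u(s)$ at those values.

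**PROOF:** For two groups, the Schur complement shows that $\Phi_1+\eta\Phi_2$ is positive definite in $u$ for small $\eta>0$. Since $\Phi_2$ is bounded on the box, the first group of the joint minimizer tends to $\bar u^1$ as $\eta\to0$. The second group minimizes $\Phi_2$ given the first, so it tends to $\bar u^2$ by continuity. Adjoin further groups one at a time in the same way. ∎

**LEMMA 8:** Let $m=3\cdot4^j-2$, where $j\ge1$. If $H_b(m)$ carries an admissible program with $p\ge1$ alternations, then $H_{b+1}(m)$ carries one with $p^j$ alternations.

**PROOF:** We construct an oscillating function $\theta$ and then a program approximating its $j$-fold iterate.

Write the given program as $\Phi_0(g,z)$, with $z$ in place of $s$, and put $\Phi_1=\Phi_0+\mu z\ell(g)$ for $\mu>0$. For $i=0,1$, let $g^i(z)$ be the minimizer of $\Phi_i$ over the box and $E_i(z)$ the minimum. As the minimizer is unique and Lipschitz, $E_i$ has the Lipschitz derivative $E_i'(z)=\partial_z\Phi_i(g^i(z),z)$. Comparison of the two minima gives

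$$z\ell(g^1(z))\le\frac{E_1(z)-E_0(z)}{\mu}\le z\ell(g^0(z)).$$

Since $g^1\to g^0$ as $\mu\to0$, we may fix $\mu$ so that $E_1-E_0$ alternates in sign at $p+1$ points of $(0,1]$. It vanishes at 0, so by the mean value theorem its derivative also alternates at $p+1$ such points.

Call an interval in $(0,1]$ a *crossing* of a function if the values at its ends are $-1$ and $1$, in either order. A large multiple $\theta$ of $E_1'-E_0'$ has $p$ non-overlapping crossings. By the intermediate value theorem, each crossing of a continuous function $\varphi$ contains $p$ non-overlapping crossings of $\theta\circ\varphi$. The iterate $\theta^{\circ j}$ therefore has $p^j$ non-overlapping crossings, and so alternates at $p^j+1$ points.

A *stage* maps $(y,s)$ to the $z$-coordinate of the minimizer of

$$\tfrac12(z-\alpha y-\alpha's)^2+\epsilon\Phi_i(g,z), \tag{13}$$

taken over $g$ in its box and $|z|\le\rho$. Here $i\in\{0,1\}$, the real numbers $\alpha,\alpha'$, and $\rho>0$ are arbitrary. The number $\epsilon>0$ must be small enough that (13) is positive definite in $(g,z)$.

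Stages are composed through $y$, with $s$ common to all. Let $\mathcal A_L$ be the closure of the set of compositions of $L$ stages under uniform convergence on compact subsets of $\mathbb R^2$. Composition is continuous for this convergence, so members of $\mathcal A_L$ and $\mathcal A_{L'}$ compose to a member of $\mathcal A_{L+L'}$.

Let $\chi_{i,\epsilon}$ be the inverse of $z\mapsto z+\epsilon E_i'(z)$. It tends to the identity uniformly on compact sets as $\epsilon\to0$. Letting $\rho\to\infty$ shows that $\mathcal A_1$ contains $\chi_{i,\epsilon}(\alpha y+\alpha's)$, and hence also $\alpha y+\alpha's$.

Say that $\varphi$ *has length* $L$ if $y+a\varphi(s)$ belongs to $\mathcal A_L$ for every $a\ne0$. The function $s$ has length 1. If $\varphi$ has length $L$, apply in turn the maps

$$y\mapsto\delta y,\quad y\mapsto y+\varphi(s),\quad \chi_{i,\epsilon},\quad y\mapsto y-\varphi(s),\quad y\mapsto y/\delta,$$

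where $\delta=-\epsilon/a$. The composite lies in $\mathcal A_{2L+3}$ and equals

$$y+aE_i'\big(\chi_{i,\epsilon}(\delta y+\varphi(s))\big). \tag{14}$$

As $\epsilon\to0$ this tends to $y+aE_i'(\varphi(s))$. Composing two such limits, for $i=1$ and $i=0$ with opposite values of $a$, shows that $\theta\circ\varphi$ has length $4L+6$. Consequently $\theta^{\circ j}$ has length $3\cdot4^j-2=m$.

It follows that some composition of $m$ stages, started at $y=0$, alternates at $p^j+1$ points. Apply Lemma 7 to its $m$ forms (13). The variables of each stage occupy a copy of $F_b(m)$ with root $z$. Successive stages interact only through their roots, and only the roots interact with $s$. Taking the last root as the linear form gives the required admissible program. ∎

**THEOREM 2:**

a) For $m\ge1$, $\ r(\Delta_m)\ge(3^m-1)/2$.

b) For $b\ge0$, $j\ge1$ and $m=3\cdot4^j-2$, $\ r(H_b(m))\ge(m-1)^{j^b}$.

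**PROOF:** For a), confine all variables to $[-1,1]$ and minimize in turn

$$(z_0-s)^2,\qquad (g_i-3z_{i-1})^2,\qquad (z_i-2g_i+3z_{i-1})^2\qquad(i=1,\dots,m).$$

Then $z_0=s$ for $|s|\le1$. Also $z_i=\theta(z_{i-1})$, where now $\theta(y)=3y$ for $|y|\le1/3$ and $\theta(y)=2\operatorname{sgn}y-3y$ otherwise. This map takes each third of $[-1,1]$ affinely onto $[-1,1]$. Hence $z_m$ is alternately $1$ and $-1$ at the $(3^m+1)/2$ odd multiples of $3^{-m}$ in $(0,1]$. Lemma 7 gives a program on $\Delta_m$ with the same signs.

For b), start on $H_0(m)$ with $M=I$, $\pi_i=1$ and $w_i=i/m$. Then $u_i=\min(s,i/m)$. Linear combinations of these functions take arbitrary values at $s=1/m,\dots,1$, so there are $m-1$ alternations. Apply Lemma 8 $b$ times. ∎

## 5. DEGENERACY

The single-index rule of [9, Theorem 2] assumes that no $\pi_i$ vanishes and that no ties occur. Since $P_1(G)$ bounds the number of faces for every $\pi$, a symbolic perturbation removes both assumptions within the same bound.

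**THEOREM 3:** Let $M$ be supported on a graph $G$ with $k$ vertices, and let $\pi\ne0$ and $w>0$ be arbitrary. The exact solution for all $C>0$ can be found in at most $P_1(G)$ steps. Each step adds or removes at most one index of $S$ and uses $O(k^3)$ exact arithmetic operations and comparisons.

**PROOF:** Let $\Gamma_\sigma$ be the closed polyhedron obtained by making all inequalities in (5) weak. Formula (4) solves (3) throughout $\Gamma_\sigma$.

The map $q\mapsto(u_W,x_S)$ in (4) is an affine bijection. Two tests of one face therefore vanish together only on a flat of codimension 2, if at all. If a ray $s\pi'$, $s>0$, meets such a flat or lies in the zero set of a test, then $\pi'$ belongs to one of finitely many proper linear subspaces. The vector

$$\pi(\epsilon)=\pi+(\epsilon,\epsilon^2,\dots,\epsilon^k)$$

avoids these subspaces for all small $\epsilon>0$.

Follow $s\pi(\epsilon)$ from $s=0$, where $\sigma=0$. When the ray leaves $\Gamma_\sigma$, exactly one test vanishes, say at index $i$. By continuity the other indices keep their status. The next face is thus obtained by removing $i$ from $S$, or by adjoining it with the sign of $u_i$. By convexity no face recurs, so at most $P_1(G)$ faces are listed.

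Along the ray each test has the form $a+sa'(\epsilon)$, where $a'$ is a polynomial of degree at most $k$. The exit occurs at the least ratio $-a/a'(\epsilon)$ among tests with $a'(\epsilon)<0$, and the process ends if there is no such test. For small $\epsilon$, every comparison is decided, after cross-multiplication, by the lowest nonzero coefficient of a polynomial. The list is therefore the same for all small $\epsilon$, and it is computed in $O(k^3)$ operations per face without giving $\epsilon$ a value.

The union of the listed polyhedra is closed and contains $s\pi(\epsilon)$ for all small $\epsilon$. Hence it contains $s\pi$ for every $s\ge0$. Intersecting each listed polyhedron with this unperturbed ray gives intervals covering $s\ge0$ on which (4) is exact. Lemma 1 converts them into formulas for $n^0(C)$. ∎

## 6. $r_{\mathcal G}$ AS A FUNCTION OF $k$

First observe that

$$\operatorname{bd}(H_b(m))=b\qquad(b\ge1,\ m\ge2). \tag{15}$$

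Indeed, $H_1(m)$ is a tree. For $b\ge2$, deleting the top path of $H_b(m)$ leaves copies of $H_{b-1}(m)$. The edges joining that path to the copies lie on triangles, so every tree of bridges misses some copy entirely. Induction gives (15).

Suppose that a minor-closed class contains arbitrarily large graphs and omits some chain. It contains every $H_0(m)$ and has bounded bridge-depth. By (15), there is then a largest $b$ for which it contains every $H_b(m)$.

**THEOREM 4:** Let $\mathcal G$ be a minor-closed class containing arbitrarily large graphs, and let $k\to\infty$.

a) If $\mathcal G$ contains every $\Delta_m$, then $\log r_{\mathcal G}(k)=\Theta(k)$.

b) Otherwise, with $b$ the largest integer such that $\mathcal G$ contains every $H_b(m)$,

$$\log r_{\mathcal G}(k)=\Theta\big((\log k)^{b+1}\big). \tag{16}$$

The constants may depend on $\mathcal G$. The same statements hold for the worst-case number of steps in Theorem 3.

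**PROOF:** Since $\Delta_m$ has $2m+1$ vertices, a) follows from Theorem 2a) and (7).

In b), the class omits some $H_{b+1}(m)$, so Theorem 1 and (7) give the upper bound. For the lower bound, $H_b(m)$ has $m+\dots+m^{b+1}\le2m^{b+1}$ vertices. Take the largest $j$ for which $m=3\cdot4^j-2$ satisfies $2m^{b+1}\le k$. Then $j=\Theta(\log k)$, and Theorem 2b) gives $\log r_{\mathcal G}(k)\ge j^{b+1}$.

Finally, the number of faces listed in Theorem 3 is at least the number of affine pieces and at most $P_1(G)$. ∎

**COROLLARY:**

a) For $\mathcal G$ as in Theorem 4, $r_{\mathcal G}(k)$ is polynomially bounded if and only if $\mathcal G$ omits some caterpillar $H_1(m)$.

b) For forests, $r_{\mathcal G}(k)=k^{\Theta(\log k)}$. The same holds for the graphs which become forests on deleting at most a fixed number of vertices.

c) For each $b\ge1$, the graphs of bridge-depth at most $b$ satisfy (16). Disjoint unions of paths satisfy it with $b=0$.

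d) Pentadiagonal matrices $M$ can produce $2^{\Omega(k)}$ intervals.

**PROOF:** Every $H_1(m)$ is a minor of a long chain: delete the edges $g_iz_i$ and contract runs of the remaining path. A class omitting some $H_1(m)$ therefore falls under (16) with $b=0$, while every other class has superpolynomial growth. This gives a).

The classes in b) contain every $H_1(m)$. They omit $\Delta_m$ and $H_2(m)$ for large $m$, because these graphs have many disjoint cycles. Part c) follows from (15) and a), on noting that long chains have unbounded bridge-depth: a chain has no bridges, and deleting one vertex from $\Delta_{2m+1}$ leaves a copy of $\Delta_m$. For d), order the vertices of $\Delta_m$ as $z_0,g_1,z_1,g_2,\dots$. ∎

These are worst-case statements. The examples of Section 4 use entries of widely different magnitudes, and the constants implicit in (16) are not determined here.
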